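\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\DA}{\Delta A}
\newcommand{\DB}{\Delta B}

\title{Approximations of matrix multiplication beyond the first order\\ using ranked pairs of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first-order multiplication of Kar, Hariprasad, Sai Gowri and Venkatapathi uses $k$ components of each of two $n\times n$ matrices. In a Haar model its expected relative error is about the product of the two relative truncation errors. We lower this bound at the same order of cost. Suppose that the norms of the circulant components (or of the cycles) of each matrix form a sequence of unit $\ell_p$ quasi-norm. The first-order estimate of the root-mean-square Frobenius error is then $n^{-1/2}k^{1-2/p}$, and it needs a random input. For $p\le1$ we obtain $n^{-1/2}(kn)^{1/2-1/p}$ for \emph{every} such input, by an unbiased algorithm with $\Oh(n^2(k+\log n))$ operations and no fast matrix multiplication. For all $p\le2$ a deterministic algorithm has this bound on average over a random time-frequency shift of one factor. With $k\sim\log n$ and $p<2$, the gain is a power of $n$. The rate is optimal among algorithms that linearly combine products of single transformed entries, selected and weighted by their moduli. For $1<p<2$ and every such input we obtain $n^{1/2-3/(2p)+o(1)}$ in $n^{2+o(1)}$ operations, against $n^{-1/4}$ for sketching with the fastest known rectangular multiplication. In the Haar model itself, we remove the additive remainder of the original bound when the stable ranks, rounded down, have product at least three. We also prove an exact product law for the randomized SVD in that model, at half the rank of the first-order method.
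\end{abstract}

\noindent\textbf{Key words.} approximate matrix multiplication, circulant decomposition, importance sampling, hyperbolic cross, randomized SVD.

\noindent\textbf{AMS subject classifications.} 65F55, 65F35, 68W20.

\section{Introduction}

Two dense $n\times n$ matrices can now be multiplied exactly in $n^{9/4+o(1)}$ arithmetic operations \cite{OpenAI}, and an $n\times\sqrt n$ matrix by a $\sqrt n\times n$ matrix in $n^{2+o(1)}$ operations \cite{Uz,ABZ}. For square matrices and a budget close to $n^2$, the known general methods are approximate. Sampling or sketching $r$ outer products gives a root-mean-square (RMS) Frobenius error of order $\nF A\nF B/\sqrt r$ \cite{DKM,Sarlos}, which is $n^{-1/4}\nF A\nF B$ at nearly quadratic cost. Sampling $m$ products of single entries gives at most $\sum_{u,l,v}|A(u,l)B(l,v)|/\sqrt m$ \cite{CL,ACW}; see also \cite{BKKS}. Other methods exploit a nearly sparse output \cite{Pagh,BFN} or discard small products \cite{CB,Artemov}.

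Kar, Hariprasad, Sai Gowri and Venkatapathi \cite{Kar} split each matrix into $k$ dominant components and a residue, and evaluate everything except the product $\DA\,\DB$ of the residues. For Haar distributed singular vectors, their main estimate \cite[Theorem 3.6]{Kar} is
\begin{equation}\label{eq:source}
\E\left[\frac{\nF{\DA\,\DB}}{\nF{AB}}\right]\le\frac1{\sqrt{1-\epsilon}}\,\frac{\nF\DA\nF\DB}{\nF A\nF B}+c\sqrt{\mathbb P\big(\nF{AB}^2<(1-\epsilon)\E\nF{AB}^2\big)},
\end{equation}
where the proof gives a constant $c$ involving $1/\sigma_{\min}(A)$. For uniform unsigned entries the first term has an extra factor $4/(3\sqrt n)$. Both cases rest on the RMS value $\nF\DA\nF\DB/\sqrt n$ of the numerator, whose factor $1/\sqrt n$ comes from the randomness of the input.

We improve this estimate in two respects. First, two circulant components can be multiplied in $\Oh(n)$ operations. The first-order method pays for about $N=2kn$ pairs of components, and the same budget can be spent on the $N$ pairs with the largest products of norms. The product of two truncation errors is then replaced by the tail of this ranked list. That tail is never larger, and for polynomially decaying norms it is smaller by a power of $n$ when $k\sim\log n$. Second, sampling the remaining pairs produces the factor $1/\sqrt n$ for every input. If $|A|_p$ denotes the $\ell_p$ quasi-norm of the norms of the components, the change in the RMS bound is
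\begin{equation}\label{eq:gain}
\underbrace{n^{-1/2}(k^2)^{\frac12-\frac1p}\,|A|_p|B|_p}_{\text{first order, random input}}
\quad\longrightarrow\quad
\underbrace{n^{-1/2}(2kn)^{\frac12-\frac1p}\,|A|_p|B|_p}_{\text{every input if }p\le1;\ \text{randomly shifted input if }p\le2}.
\end{equation}
This is proved in Theorem~\ref{th:main} and Corollary~\ref{cor:rate}. Theorem~\ref{th:slow} treats arbitrary inputs with $1<p<2$, and Theorem~\ref{th:lower} gives lower bounds that match \eqref{eq:gain} in two models of computation.

The ingredients of the algorithms are known. Truncation by products of norms is the principle of the sparse approximate multiplication of Challacombe and Bock \cite{CB} and of hyperbolic cross approximation \cite{DTU}. Sampling products of entries goes back to Cohen and Lewis \cite{CL}, and keeping large terms while sampling small ones appears in \cite{CP,GS}. The endpoint $p=1$ of \eqref{eq:gain} also follows from the bound of Apers, Cornelissen and Wang \cite{ACW}, after a Fourier transform and the Cauchy--Schwarz inequality. To our knowledge, the bounds for general spectra, the rates for $p\ne1$, $p<2$, and the lower bounds are new.

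Notations and decompositions are given next. Section~\ref{sec:methods} describes the algorithms and Section~\ref{sec:analysis} proves the error bounds. Section~\ref{sec:examples} gives matrices on which five earlier methods are each worse by a power of $n$.

\subsection{Notations used}

Matrices are complex and $n\times n$, $n\ge2$, unless stated otherwise. Rows and columns are indexed modulo $n$. As in \cite{Kar}, $V^{(l)}$ is a column and $V_{(l)}$ a row of $V$. The matrix $E_{u,v}$ has a single nonzero entry, equal to one, in position $(u,v)$. With $\omega=e^{2\pi\mathrm i/n}$, let
\[
C=\sum_lE_{l+1,l},\qquad D=\sum_l\omega^lE_{l,l},\qquad W(u,v)=\omega^{-uv}/\sqrt n .
\]
Then $WDW^*=C$ and $WCW^*=D^{-1}$. Arithmetic operations, square roots, comparisons, array accesses and uniform random numbers have unit cost.

\subsection{Relevant decompositions}

\subsubsection{Cycles and circulant components}

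Every matrix is a sum $\sum_j\Lambda_jC^j$ of $n$ \emph{cycles}, where the $\Lambda_j$ are diagonal. It is also a sum $\sum_jR_jD^j$ of $n$ \emph{circulant components}, where the $R_j$ are circulant \cite{HV,Kar}. The matrix $WR_jD^jW^*$ is the $j$th cycle of $WAW^*$. The component $R_jD^j$ collects the $j$th Fourier coefficients of the cycles of $A$, so few components dominate when the entries vary smoothly or almost periodically along the cycles.

To treat both decompositions together, fix $F=I$ or $F=W$. Let $a_1\ge\dots\ge a_n$ be the Frobenius norms of the cycles of $FAF^*$, and put
\[
|A|_p=\Big(\sum_ia_i^p\Big)^{1/p},\qquad \tau_k(A)=\Big(\sum_{i>k}a_i^2\Big)^{1/2}.
\]
Thus $|A|_2=\nF A$, and $\tau_k(A)$ is the error of truncation to $k$ components. Nothing is assumed about the positions of the large components.

\subsubsection{Decomposition into layers}

Let $X$ be a left factor and $Y$ a right factor. Sort each column of $X$ by decreasing modulus, breaking ties by row index. Let $x_{il}$ be the $i$th entry of the sorted column $l$, and let $u(i,l)$ be its row. In the same way, let $y_{jl}$ be the $j$th entry of the sorted row $l$ of $Y$, and let $v(j,l)$ be its column. For $1\le i,j\le n$, define the \emph{layers} and their norms by
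\[
X_i=\sum_lx_{il}E_{u(i,l),l},\qquad Y_j=\sum_ly_{jl}E_{l,v(j,l)},\qquad \alpha_i=\nF{X_i},\qquad\beta_j=\nF{Y_j}.
\]
The layers of a matrix have disjoint supports and sum to that matrix, and their norms are nonincreasing. A pair of layers is multiplied with $n$ scalar products:
\begin{equation}\label{eq:pair}
X_iY_j=\sum_lx_{il}\,y_{jl}\,E_{u(i,l),v(j,l)} .
\end{equation}

\section{Methods}\label{sec:methods}

\subsection{Ranked pairs and a correction to the first order}

Take any splittings $A=\tilde A+\DA$ and $B=\tilde B+\DB$. The first-order approximation is
\[
M=\tilde AB+\DA\,\tilde B=AB-\DA\,\DB .
\]
We add to it an approximation of $\DA\,\DB$. The \emph{trivial splitting} $\tilde A=\tilde B=M=0$ is allowed, and it is the one to use when $A$ and $B$ themselves have decaying components. A truncated SVD can be used first if they also have large parts of low rank.

Form the layers of
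\[
X=F\,\DA\,F^*,\qquad Y=F\,\DB\,F^* .
\]
Order the $n^2$ pairs $(i,j)$ by decreasing $\alpha_i\beta_j$, breaking ties lexicographically. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the ordered products, with $\gamma_t=0$ for $t>n^2$. Let $S_N$ be the set of the first $N$ pairs, and put
\[
T_q(N)=\Big(\sum_{t>N}\gamma_t^q\Big)^{1/q}.
\]
In particular $T_2(0)=\nF\DA\nF\DB$, the quantity in \eqref{eq:source}.

\subsection{Based on circulant components or cycles}

The pairs in $S_N$ are multiplied exactly. For a set $\mathcal P$ of other pairs, let $\Gamma=\sum_{(i,j)\in\mathcal P}\alpha_i\beta_j$. A \emph{sample from $\mathcal P$} is obtained by drawing $(i,j)\in\mathcal P$ with probability $\alpha_i\beta_j/\Gamma$, then drawing $l$ with probability $|x_{il}|^2/\alpha_i^2$, and returning
\begin{equation}\label{eq:sample}
Z=\frac{\Gamma\alpha_i}{\beta_j|x_{il}|^2}\;x_{il}\,y_{jl}\,E_{u(i,l),v(j,l)} .
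\end{equation}
If $\Gamma=0$, we set $Z=0$.

\begin{algorithm}[ht]
\caption{Multiplication using ranked pairs}\label{alg:main}
\begin{algorithmic}[1]
\Require $M$, $\DA$, $\DB$, and an integer $1\le N\le n^2$.
\State Compute $X$, $Y$ and their layers.
\State Sort the products $\alpha_i\beta_j$ to find $S_N$.
\State $M_0\gets M+F^*\big(\sum_{(i,j)\in S_N}X_iY_j\big)F$.
\State $\bar Z\gets$ the mean of $nN$ independent samples from the complement of $S_N$.
\State $M_1\gets M_0+F^*\bar ZF$.
\Ensure The deterministic approximation $M_0$ and the randomized approximation $M_1$.
\end{algorithmic}
\end{algorithm}

The transforms and the sorting take $\Oh(n^2\log n)$ operations, and the sum in step 3 takes $\Oh(nN)$ by \eqref{eq:pair}. Alias tables \cite{Vose} for the pairs and for the $n$ layers of $X$ are built in $\Oh(n^2)$ operations, after which a sample costs $\Oh(1)$. Both outputs are therefore formed as dense matrices in
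\begin{equation}\label{eq:cost}
\Oh(n^2\log n+nN)
\end{equation}
operations. All the values $T_1(N)$ and $T_2(N)$ are available after the sorting, so $N$ can be fitted to a tolerance before any pair is multiplied. For real $A$ and $B$, taking the real part of the output does not increase the error.

\subsection{Based on fast rectangular multiplication}\label{sec:rect}

When the norms decay slowly, we treat the smallest pairs in groups. Let $N\le L\le n^2$ and $r\ge1$ be integers, and let $\lambda=1+\lfloor\log_2n\rfloor$. For $0\le g<\lambda$, put
\[
I_g=\{i\le n:2^g\le i<2^{g+1}\},\quad J_g=\{j\le n:j>L/2^g\},\quad U_g=\sum_{i\in I_g}X_i,\quad V_g=\sum_{j\in J_g}Y_j .
\]
Let $H$ be the set of pairs outside all the rectangles $I_g\times J_g$. We change Algorithm~\ref{alg:main} in two places. In step 4 the samples are drawn from $H\setminus S_N$. Then, for each $g$ with $U_g\ne0$, we add to $\bar Z$ the mean of $r$ independent matrices $U_g^{(l)}(V_g)_{(l)}/\pi_l$, where $l$ is drawn with probability $\pi_l=\|U_g^{(l)}\|_2^2/\nF{U_g}^2$ as in \cite{DKM}. We call the resulting output of step 5 $M_2$. Its cost is \eqref{eq:cost} plus that of $\lambda$ products of an $n\times r$ matrix with an $r\times n$ matrix.

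\subsection{Based on the singular value decomposition}\label{sec:svd}

For a real matrix $K$ and an $n\times r$ standard Gaussian matrix $\Omega$, let $P$ be the orthogonal projector onto the range of $K\Omega$. The randomized SVD \cite{HMT} returns $PK$, with mean-square error
\[
\rho_r(K)=\E_\Omega\nF{K-PK}^2 .
\]
In \cite{Kar} it is applied to each factor, and the first-order output has rank up to $2r$. It can instead be applied once to the product, by computing an orthonormal basis $U$ of the range of $A(B\Omega)$ and returning $U((U^TA)B)$. This standard procedure takes $\Oh(rn^2)$ operations and has rank at most $r$. Theorem~\ref{th:svd} gives its exact mean-square error in the Haar model.

\section{Analysis: relative errors and their optimality}\label{sec:analysis}

We first compare layers with components, and bound the contribution of the pairs outside $S_N$. This leads to the main theorem and the rates \eqref{eq:gain}. We then consider slow decay, lower bounds, and the Haar model.

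\begin{lemma}\label{lem:layers}
For $0<p\le q\le2$, $1\le N\le n^2$ and $0\le k\le n$,
\begin{align}
\|\gamma\|_p&\le|\DA|_p|\DB|_p,\label{eq:lp}\\
T_q(N)&\le N^{\frac1q-\frac1p}|\DA|_p|\DB|_p,\label{eq:stechkin}\\
T_2(2kn-k^2)&\le\tau_k(\DA)\,\tau_k(\DB).\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
Let $a_i$ and $b_j$ be the ordered norms of the cycles of $X$ and $Y$. Any $k$ cycles meet each column in $k$ positions. Hence $\sum_{i\le k}a_i^2\le\sum_{i\le k}\alpha_i^2$, with equality for $k=n$. By the Hardy--Littlewood--P\'olya theorem \cite[Chapter 2]{MOA}, a doubly stochastic matrix maps $(\alpha_i^2)$ to $(a_i^2)$. The same argument on rows gives one that maps $(\beta_j^2)$ to $(b_j^2)$. Their Kronecker product is doubly stochastic. By Birkhoff's theorem, $(a_i^2b_j^2)$ is therefore a convex combination of rearrangements of $(\alpha_i^2\beta_j^2)$.

For $0<\theta\le2$ and $0\le m\le n^2$, the function $z\mapsto\min_{|S|=m}\sum_{t\notin S}z_t^{\theta/2}$ is symmetric and concave on nonnegative vectors. It follows that
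\[
\sum_{t>m}\gamma_t^\theta\le\sum_{(i,j)\notin S}(a_ib_j)^\theta\qquad\text{for every set $S$ of $m$ pairs}.
\]
Taking $S=\emptyset$ and $\theta=p$ gives \eqref{eq:lp}. Taking $S=\{(i,j):\min(i,j)\le k\}$ and $\theta=2$ gives \eqref{eq:cross}. Finally, $\gamma_N\le N^{-1/p}\|\gamma\|_p$, so that
\[
T_q(N)^q\le\gamma_N^{q-p}\|\gamma\|_p^p\le N^{1-q/p}\|\gamma\|_p^q .
\]
This is Stechkin's inequality, and with \eqref{eq:lp} it gives \eqref{eq:stechkin}.
\end{proof}

\begin{lemma}\label{lem:sample}
A sample from $\mathcal P$ satisfies $\E Z=\sum_{(i,j)\in\mathcal P}X_iY_j$ and $\E\nF Z^2\le\Gamma^2$.
\end{lemma}

\begin{proof}
Pairs with $\alpha_i\beta_j=0$ and terms with $x_{il}=0$ contribute nothing to \eqref{eq:pair} and are never drawn. Every other triple $(i,j,l)$ is drawn with probability $\beta_j|x_{il}|^2/(\Gamma\alpha_i)$, the reciprocal of the weight in \eqref{eq:sample}. This gives the mean. Summing over the same triples,
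\[
\E\nF Z^2=\sum_{i,j,l}\frac{\Gamma\alpha_i}{\beta_j}|y_{jl}|^2\le\Gamma\sum_{(i,j)\in\mathcal P}\alpha_i\beta_j=\Gamma^2 .\qedhere
\]
\end{proof}

The second moment does not depend on $n$, while $n$ samples can be drawn at the price of one exact pair. This supplies the factor $1/\sqrt n$ for arbitrary inputs. For the deterministic output we use the following weakening of the Haar hypothesis.

\begin{definition}\label{def:shift}
The residues are \emph{randomly shifted} if $(X,Y)$ has the distribution of $(X'C^hG,Y')$. Here $(X',Y')$ is any fixed or random pair, and $h$ is uniform modulo $n$. The matrix $G$ is uniform either on $\{D^v:0\le v<n\}$ or on the diagonal sign matrices. The pair $(X',Y')$, $h$ and $G$ are independent.
\end{definition}

For $F=W$, an example is $\DA=A_0D^hC^{-v}$ with $h,v$ uniform and with $A_0,\DB$ arbitrary fixed matrices. This time-frequency shift uses only two random indices and preserves the list of norms of the circulant components. Another example is $\DA=A_0Q$ with $Q$ Haar unitary and $A_0,\DB$ fixed, since $QF^*C^hGF$ is again Haar distributed. For Haar orthogonal $Q$, take $F=I$ and sign matrices $G$.

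\begin{lemma}\label{lem:shift}
If the residues are randomly shifted, then
\[
\E\Big\|\sum_{(i,j)\notin S_N}X_iY_j\Big\|_F^2=\frac1n\,\E\big[T_2(N)^2\big].
\]
\end{lemma}

\begin{proof}
Condition on $(X',Y')$, and let $x_{il},u(i,l),y_{jl},v(j,l)$ refer to this pair. Write $G=\operatorname{diag}(g_l)$. Column $l$ of $X'C^hG$ is $g_l$ times column $l+h$ of $X'$, and $|g_l|=1$. So the norms $\alpha_i,\beta_j$ and the set $S_N$ do not depend on $h$ or $G$. The sum in the statement is $\sum_lg_lK_{l,h}$, where
\[
K_{l,h}=\sum_{(i,j)\notin S_N}x_{i,l+h}\,y_{jl}\,E_{u(i,l+h),v(j,l)} .
\]
For fixed $l$ and $h$, distinct pairs $(i,j)$ occupy distinct positions. For either choice of $G$ we have $\E[g_l\overline{g_{l'}}]=\delta_{ll'}$. The conditional mean square is therefore
\[
\frac1n\sum_{h,l}\nF{K_{l,h}}^2=\frac1n\sum_{(i,j)\notin S_N}\sum_{h,l}|x_{i,l+h}|^2|y_{jl}|^2=\frac1n\sum_{(i,j)\notin S_N}\alpha_i^2\beta_j^2 .\qedhere
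\]
\end{proof}

\begin{theorem}[Main theorem]\label{th:main}
For any splittings of $A$ and $B$ and any $1\le N\le n^2$, Algorithm~\ref{alg:main} uses $\Oh(n^2\log n+nN)$ operations beyond the first-order approximation and has the following errors.

\smallskip\noindent
Case 1: Arbitrary fixed matrices. We have $\E M_1=AB$ and
\begin{equation}\label{eq:case1}
\E\nF{AB-M_1}^2\le\frac{T_1(N)^2}{nN}.
\end{equation}
If $AB\ne0$, then with $\kappa=\nF A\nF B/(\sqrt n\,\nF{AB})$ and for every $0<p\le1$,
\begin{equation}\label{eq:rel1}
\E\left[\frac{\nF{AB-M_1}}{\nF{AB}}\right]\le\kappa\,N^{\frac12-\frac1p}\,\frac{|\DA|_p|\DB|_p}{\nF A\nF B}.
\end{equation}

\noindent
Case 2: Randomly shifted residues. We have
\begin{equation}\label{eq:case2}
\E\nF{AB-M_0}^2=\frac1n\,\E\big[T_2(N)^2\big].
\end{equation}
If $\E\nF{AB}^{-2}$ is finite, then
\begin{equation}\label{eq:rel2}
\E\left[\frac{\nF{AB-M_0}}{\nF{AB}}\right]\le\Big(\frac1n\,\E\big[T_2(N)^2\big]\Big)^{1/2}\Big(\E\nF{AB}^{-2}\Big)^{1/2}.
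\end{equation}
\end{theorem}

\begin{proof}
The cost is \eqref{eq:cost}. Let $R=\sum_{(i,j)\notin S_N}X_iY_j$. Since $AB-M=F^*XYF$, we have
\[
AB-M_0=F^*RF,\qquad AB-M_1=F^*(R-\bar Z)F .
\]
By Lemma~\ref{lem:sample}, $\bar Z$ is the average of $nN$ independent matrices with mean $R$ and second moment at most $T_1(N)^2$. This proves unbiasedness and \eqref{eq:case1}. Jensen's inequality and \eqref{eq:stechkin} with $q=1$ give \eqref{eq:rel1}. Equation \eqref{eq:case2} is Lemma~\ref{lem:shift}, and \eqref{eq:rel2} follows by the Cauchy--Schwarz inequality.
\end{proof}

Both cases of \cite[Theorem 3.6]{Kar} are derived from \eqref{eq:rel2} with $T_2(0)$ in place of $T_2(N)$, by estimating the last factor. The number $\kappa$ in \eqref{eq:rel1} takes the place of their front factors $1$ and $4/(3\sqrt n)$. The next statement compares the methods at equal order of cost.

\begin{corollary}\label{cor:rate}
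Let $1\le k\le n/2$, and use the trivial splitting with $N=2kn$. The total cost is $\Oh(n^2(k+\log n))$. For all $A,B$ and $0<p\le1$,
\[
\big(\E\nF{AB-M_1}^2\big)^{1/2}\le n^{-1/2}(2kn)^{\frac12-\frac1p}|A|_p|B|_p .
\]
For randomly shifted $A,B$ and $0<p\le2$,
\[
\E\nF{AB-M_0}^2\le\frac1n\,\E\Big[\min\Big\{\tau_k(A)\tau_k(B),\ (2kn)^{\frac12-\frac1p}|A|_p|B|_p\Big\}^2\Big].
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:stechkin} and \eqref{eq:cross} in \eqref{eq:case1} and \eqref{eq:case2}, using that $T_2$ is nonincreasing.
\end{proof}

The first entry of the minimum gives the first-order estimate. It is at most $k^{1-2/p}|A|_p|B|_p$ by Stechkin's inequality. It equals $2^{-2/p}$ times this value when each matrix has exactly $2k$ nonzero components, of equal norm. So the left side of \eqref{eq:gain} is the true order of that estimate on the $\ell_p$ class.

\begin{remark}
One can choose between the two outputs without knowing which case applies. Let $\delta=\nF{AB-M_0}^2$ and $\nu=T_1(N)^2/(nN)$, and assume $\nu>0$ (otherwise $M_0=AB$). For an independent standard complex Gaussian vector $z$, compute $\chi=\|A(Bz)-M_0z\|_2^2$ in $\Oh(n^2)$ operations. Return $M_0$ if $\chi\le\nu$, and $M_1$ otherwise. Markov's inequality gives $\mathbb P(\chi>\nu)\le\delta/\nu$. If $\sigma_i$ are the singular values of $AB-M_0$, then
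\[
\mathbb P(\chi\le\nu)\le e\,\E e^{-\chi/\nu}=e\prod_i(1+\sigma_i^2/\nu)^{-1}\le\frac{e\nu}{\nu+\delta}.
\]
The mean-square error is thus at most $\min\{2\delta,(1+e)\nu\}$ on every input.
\end{remark}

\begin{remark}
A deterministic bound $\nF{\DA\,\DB}\le(\mu_A\mu_B)^{1/4}\nF\DA\nF\DB/\sqrt n$ for circulant truncations is stated in \cite[Theorem 3.13]{Kar}, where $\mu_A,\mu_B$ measure the concentration of the eigenvalues of the components. It cannot replace Case 1, because it fails for $A=B=E_{0,0}$. Here every $R_j$ is $I/n$, so $\mu_A=\mu_B=1$ and $\nF\DA^2=\nF\DB^2=1-k/n$. Yet the $(0,0)$ entry of $\DA\,\DB$ is $(1-k/n)^2$. The proof there bounds the $\ell_2$ norm of a convolution by the product of the two $\ell_2$ norms, which is not valid.
\end{remark}

For $1<p<2$ and arbitrary inputs we use the following result of Uzna\'nski \cite[Corollary 1.2]{Uz}, which builds on \cite{OpenAI}. For every $\epsilon>0$, an $n\times\lceil\sqrt n\rceil$ complex matrix can be multiplied by a $\lceil\sqrt n\rceil\times n$ matrix in $\Oh(n^{2+\epsilon})$ arithmetic operations.

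\begin{theorem}[Slowly decaying components]\label{th:slow}
For arbitrary fixed matrices, the approximation of Section~\ref{sec:rect} satisfies $\E M_2=AB$ and
\begin{equation}\label{eq:three}
\E\nF{AB-M_2}^2\le\frac1{nN}\Big(\sum_{N<t\le\lambda L}\gamma_t\Big)^2+\frac{T_2(L)^2}r .
\end{equation}
With the trivial splitting, $N=n$, $r=\lceil\sqrt n\rceil$ and $L=nr$, it costs $\Oh(n^{2+\epsilon})$ operations for every $\epsilon>0$, and for all $1\le p\le2$,
\begin{equation}\label{eq:slow}
\big(\E\nF{AB-M_2}^2\big)^{1/2}\le\sqrt{2\lambda+1}\;n^{\frac12-\frac3{2p}}\,|A|_p|B|_p .
\end{equation}
\end{theorem}

\begin{proof}
If $(i,j)\in S_L$, the ordering puts every pair $(i',j')$ with $i'\le i$ and $j'\le j$ in $S_L$. Hence $ij\le L$, and $j\le L/2^g$ when $i\in I_g$. Thus $S_N\subseteq S_L\subseteq H$. Also $|H|\le\sum_g2^g(L/2^g)=\lambda L$.

The set $S_N$, the set $H\setminus S_N$ and the rectangles $I_g\times J_g$ partition the pairs. The estimators of these parts are unbiased and independent, so their mean-square errors add. For $H\setminus S_N$ we have $\Gamma\le\sum_{N<t\le\lambda L}\gamma_t$, and Lemma~\ref{lem:sample} gives the first term of \eqref{eq:three}. An outer product drawn for the $g$th rectangle has mean $U_gV_g$ and second moment
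\[
\sum_{l:\,\pi_l>0}\frac{\|U_g^{(l)}\|_2^2\,\|(V_g)_{(l)}\|_2^2}{\pi_l}\le\nF{U_g}^2\nF{V_g}^2=\sum_{(i,j)\in I_g\times J_g}\alpha_i^2\beta_j^2 .
\]
The rectangles are disjoint and avoid $S_L$, which gives the second term.

For \eqref{eq:slow}, scale so that $|A|_p|B|_p=1$. By H\"older's inequality and \eqref{eq:lp}, the first term is at most $(\lambda nr)^{2-2/p}/n^2$. This is at most $2\lambda n^{1-3/p}$, because $r\le2\sqrt n$ and $0\le2-2/p\le1$. By \eqref{eq:stechkin}, the second term is at most $(nr)^{1-2/p}/r\le n^{1-3/p}$.
\end{proof}

For $|A|_p=|B|_p=1$ and a cost of $n^{2+o(1)}$, sampling outer products guarantees the exponent $-1/4$. Sampling products of entries guarantees $1-2/p$, since $|A|_1\le n^{1-1/p}$. The exponent in \eqref{eq:slow} is below both for every $1<p<2$.

We turn to lower bounds, with the trivial splitting. Call an algorithm \emph{bilinear of length $m$} if it approximates $XY$ by $\sum_{t=1}^mf_t(X)f'_t(Y)Z_t$. The linear forms $f_t,f'_t$ and the matrices $Z_t$ may depend in any way on random numbers and on the moduli of the entries of $X$ and $Y$. This includes bilinear schemes of Strassen type. Call the algorithm \emph{entrywise} if every $f_t$ and $f'_t$ reads a single entry. Algorithm~\ref{alg:main} is entrywise of length at most $2nN$.

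\begin{theorem}[Optimality of the rate]\label{th:lower}
Let $0<p\le2$. Consider an algorithm of length $nN$ that is either entrywise with $1\le N\le n^2/2$, or bilinear with $1\le N\le n/6$. On some input with $|A|_p=|B|_p=1$, its mean-square error is at least
\[
\frac{(6N)^{1-2/p}}{2n}.
\]
The same bound holds for a randomly shifted distribution of such inputs.
\end{theorem}

\begin{proof}
Let $m=\lceil\sqrt{2N}\rceil$, so that $m\le n$ and $2N\le m^2\le6N$. Fill $m$ fixed cycles of $X$, and $m$ fixed cycles of $Y$, with independent uniform signs times $m^{-1/p}n^{-1/2}$. Then $|A|_p=|B|_p=1$. The moduli are fixed, so the choices of the algorithm are independent of the signs, and we condition on those choices. The nonzero products of an entry of $X$ with an entry of $Y$ are mutually orthogonal random variables, each of variance $\sigma^2=m^{-4/p}n^{-2}$. Exactly $nm^2$ of them occur in $XY$, each multiplied by a matrix $E_{u,v}$.

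An entrywise algorithm omits at least $nm^2-nN$ of these products. By orthogonality, its mean-square error is at least $(nm^2-nN)\sigma^2$.

In the bilinear case $m^2\le n$. Use the cycles $0,1,\dots,m-1$ for $X$ and $0,m,\dots,(m-1)m$ for $Y$. The $m^2$ sums of these indices are distinct modulo $n$, so the $nm^2$ products occupy distinct entries of $XY$. The covariance of $XY$ is therefore $\sigma^2$ times an orthogonal projector of rank $nm^2$. The orthogonal projection of $XY$ onto the span of $Z_1,\dots,Z_{nN}$ then has mean square at most $nN\sigma^2$. Since the output lies in this span, its mean-square error is again at least $(nm^2-nN)\sigma^2$.

In both cases this is at least $m^{2-4/p}/(2n)\ge(6N)^{1-2/p}/(2n)$, and some choice of signs is at least as bad as the average. For the last assertion, replace $X$ by $XC^hG$ with a sign matrix $G$ and condition on $h$. This only translates the indices of the cycles of $X$, so the argument is unchanged.
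\end{proof}

Finally we return to the Haar model, where circulant components give no useful compression and we claim no gain of a power of $n$. Two other improvements of \eqref{eq:source} hold there. The first removes the remainder, using a Gaussian comparison of the kind used for random projectors in \cite{HLW}.

\begin{theorem}[Haar model without a remainder]\label{th:haar}
Let $A=A_0Q$ and $\DA=\DA_0\,Q$, where $A_0\ne0$, $B\ne0$, $\DA_0$ and $\DB$ are fixed. Let $Q$ be Haar unitary, or let all matrices be real, $Q$ Haar orthogonal and $F=I$. Put $d_A=\lfloor\nF A^2/\|A\|_2^2\rfloor$, define $d_B$ likewise, and suppose $d=d_Ad_B\ge3$. Then
\[
\E\left[\frac{\nF{AB-M_0}}{\nF{AB}}\right]\le\sqrt{\frac d{d-2}}\;\frac{\big(\E[T_2(N)^2]\big)^{1/2}}{\nF A\nF B}\le\sqrt{\frac d{d-2}}\;\frac{\nF\DA\nF\DB}{\nF A\nF B}.
\]
\end{theorem}

\begin{proof}
The residues are randomly shifted. By \eqref{eq:rel2}, it suffices to show that $\E\kappa^2\le d/(d-2)$. Let $\xi$ and $\eta$ be the vectors of squared singular values of $A$ and $B$, each scaled to have sum one. Haar invariance gives
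\[
\E\kappa^2=f(\xi,\eta):=\E\Big(n\sum_{i,j}\xi_i\eta_j|Q(i,j)|^2\Big)^{-1}.
\]
The function $f$ is convex and invariant under permutations in each argument separately. Since $0\le\xi_i\le1/d_A$, the vector $\xi$ is a convex combination of uniform probability vectors on sets of size $d_A$. The same holds for $\eta$ with $d_B$. Hence
\[
f(\xi,\eta)\le d\;\E\big(n\nF{\Pi U}^2\big)^{-1},
\]
where $\Pi$ projects onto $d_A$ coordinates and $U$ consists of $d_B$ columns of $Q$.

Realize $U$ through the polar decomposition $\Omega=U(\Omega^*\Omega)^{1/2}$ of an $n\times d_B$ standard Gaussian matrix. The matrix $\Omega^*\Omega$ is independent of $U$ and has mean $nI$. So $\E[\nF{\Pi\Omega}^2\mid U]=n\nF{\Pi U}^2$, and Jensen's inequality gives $f(\xi,\eta)\le d\,\E\nF{\Pi\Omega}^{-2}$. Now $\nF{\Pi\Omega}^2$ is a sum of $d$ squared moduli of independent standard Gaussians. Its reciprocal has mean $1/(d-2)$ in the real case and $1/(d-1)$ in the complex case.
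\end{proof}

The second improvement halves the rank. It uses the independence of successive triangular factors, familiar from the computation of Lyapunov exponents \cite{Newman}, and a leave-one-out expression for the error as in \cite{ET}.

\begin{theorem}[Exact product law for the randomized SVD]\label{th:svd}
Let $A_0,B$ be fixed real matrices and let $Q$ be Haar orthogonal. For $1\le r<n$,
\[
\E\,\rho_r(A_0QB)=\frac{\rho_r(A_0)\,\rho_r(B)}{n-r}.
\]
\end{theorem}

\begin{proof}
For an orthogonal matrix $O$ with columns $o_1,\dots,o_n$, let $\phi(K,O)$ be the distance from $Ko_{r+1}$ to the span of $Ko_1,\dots,Ko_r$. If $O$ is Haar distributed, the span of its first $r$ columns has the distribution of the range of $\Omega$. With this realization, $\nF{K-PK}^2=\sum_{j>r}\|(I-P)Ko_j\|_2^2$. The last $n-r$ columns are exchangeable, so
\begin{equation}\label{eq:loo}
\rho_r(K)=(n-r)\,\E\,\phi(K,O)^2 .
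\end{equation}
If $B$ has rank at most $r$, then $B\Omega$ almost surely has the same range as $B$, and both sides of the theorem vanish. Otherwise take $O$ independent of $Q$, and write a QR factorization $BO=O'T$. The first $r+1$ columns of $BO$ are almost surely independent. Thus $Bo_1,\dots,Bo_r$ span the same space as $o'_1,\dots,o'_r$, and $Bo_{r+1}=\pm\phi(B,O)\,o'_{r+1}$ modulo that space. Applying $A_0Q$ gives
\[
\phi(A_0QB,O)=\phi(A_0,QO')\,\phi(B,O).
\]
Conditionally on $O$, the matrix $QO'$ is Haar distributed, so the two factors are independent. Square, take expectations, and apply \eqref{eq:loo} to each of the three matrices.
\end{proof}

For comparison, apply the first-order method to $A_0Q$ and $B$, with two independent randomized SVDs of $r$ samples each. Since $Q\Omega$ is Gaussian and independent of $Q$, the error has the form $\DA_0\,Q\,\DB$ with three independent factors. Its mean square is $\rho_r(A_0)\rho_r(B)/n$. Theorem~\ref{th:svd} gives this value, up to the factor $n/(n-r)$, with rank $r$ in place of $2r$.

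\section{Results for example matrices}\label{sec:examples}

The following comparison is proved analytically; no numerical experiments are reported. Take $F=I$ and fix $s>1$. For $1\le i\le n$, let every entry in cycle $i$ of $A$ and of $B$ be $\pm i^{-s}/\sqrt n$. Conjugation by $W$ gives the corresponding example for circulant components. The layers are the cycles, $\alpha_i=\beta_i=i^{-s}$, and $\nF A,\nF B$ are of order one. Also $\nF{AB}\le\|A\|_2\nF B=\Oh(n^{-1/2})$.

Let $n$ be large, $k=\lceil\log_2n\rceil$, $N=2kn$ and $m=\lceil\sqrt N\rceil$. Table~\ref{tab:rates} gives $\sqrt n$ times the RMS error for the worst choice of signs. Every method in it costs $n^{2+o(1)}$ operations.

\begin{table}[ht]
\centering
\begin{tabular}{llr}
\toprule
Method & Scaled error & Exponent at $s=2$\\
\midrule
Sampling $\lceil\sqrt n\rceil$ outer products \cite{DKM,Uz} & $\ge n^{1/4}$ & $1/4$\\
Sampling $nN$ products of entries \cite{CL,ACW} & $\ge n^{-1/2}$ & $-1/2$\\
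First order with $k$ components \cite{Kar} & $\ge n^{0}$ & $0$\\
Product of two truncations to $m$ components & $\ge n^{1/4-s/2}$ & $-3/4$\\
Keeping the $nN$ largest products, as in \cite{CB} & $\ge n^{3/4-s}$ & $-5/4$\\
Algorithm~\ref{alg:main}, output $M_1$ & $\le n^{1/2-s}$ & $-3/2$\\
\bottomrule
\end{tabular}
\caption{Errors for component norms $i^{-s}$, up to factors $n^{o(1)}$. The last exponent is strictly the smallest for every $s>1$.}\label{tab:rates}
\end{table}

In the first two rows, each sample has mean $AB$ and Frobenius norm at least one, and hence variance at least $1-\Oh(1/n)$. Dividing by the number of samples gives the stated bounds.

For the next two rows, take independent uniform signs. Omitting a set $\mathcal P$ of pairs then gives the mean-square error $n^{-1}\sum_{\mathcal P}(ij)^{-2s}$. The first-order method omits $(k,2k]^2$, and the product of the truncations omits $\{1\}\times(m,2m]$. The scaled errors are at least constant multiples of $k^{1-2s}$ and $m^{1/2-s}$, respectively.

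For the fifth row, take all signs positive. Every retained pair has $ij\le N$, so the square $(m,2m]^2$ is omitted. Its contribution has entries summing to at least $m^2(2m)^{-2s}$, in at most $2mn$ positions. All other omitted terms are nonnegative. By the Cauchy--Schwarz inequality, the scaled error is at least a constant multiple of $m^{3/2-2s}$. The output here is $M_0$, so the sampling step of Algorithm~\ref{alg:main} cannot be dropped for arbitrary inputs.

The last row follows from Corollary~\ref{cor:rate}, since $|A|_p$ and $|B|_p$ are bounded for every $1/s<p\le1$.

\section{Conclusion}

Ranking pairs of components replaces $k^2$ by $kn$ in the first-order error estimate, at the same order of cost. For circulant components or cycles with norms in $\ell_p$, the improved rate holds for every input when $p\le1$, and for randomly shifted inputs when $p\le2$. It is optimal for entrywise algorithms, and for bilinear algorithms of length up to $n^2/6$. For $1<p<2$ and arbitrary inputs, we proved the exponent $1/2-3/(2p)$ at nearly quadratic cost. We do not know whether the exponent $-1/p$ of the randomly shifted case can be reached there.

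\end{document}
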